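# Minimax Model Learning from Values Alone: The Curse of Horizon Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of off-policy evaluation when the data are trajectories of an unknown Markov policy, the data cover the target policy with concentrability $C$, and some candidate model has the correct value function. With horizon $H\ge3$ and a fixed number of candidates, the optimal error from $n$ trajectories is of order $\min\{1,\,C^2n^{-1/2^{H-2}}\}$, with constants independent of $n$, $C$ and $H$. With discount factor $\gamma$, it is of order $(\log n)^{-\log_2(1/\gamma)}$. The sample complexity is therefore independent of the number of states, but doubly exponential in the horizon. Earlier lower bounds were singly exponential. A minimax model learning loss with history-dependent weights attains both rates. We prove the same doubly exponential behavior for off-policy optimization under $Q^*$-realizability, single-policy coverage and an action gap.

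## 1 Introduction

We consider learning a model from logged data in order to evaluate or optimize a policy. Maximum likelihood estimation tries to predict the whole next state. Decision-aware methods ask only that the model predict values correctly (Farahmand et al., 2017; Grimm et al., 2020).

Minimax Model Learning (MML; Voloshin, Jiang and Yue, 2021) brings this idea to the batch setting. Its guarantee uses two function classes, one for value functions and one for density ratios. Its authors observe that, when the data distribution is known, a correct value function is the only unverifiable ingredient their bound needs. In large state spaces the data distribution is usually unknown, and it is then unclear how much a correct value function is worth.

This is a form of the question of Chen and Jiang (2019), who asked whether realizability and coverage suffice for batch reinforcement learning (RL). For independent transitions they do not (Foster et al., 2022). Real logs, however, consist of trajectories. For trajectories, Jia et al. (2024) proved a lower bound exponential in the horizon, with a concentrability coefficient polynomial in the horizon. To our knowledge, no upper bound independent of the state space was available under these assumptions alone.

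We therefore ask: *"How many logged trajectories does the decision problem require, if all we know is that they cover the target policy and that one of our models has the right values?"*

We give three answers.

1. For evaluation, we find the minimax rate in both the finite-horizon and discounted settings. Accuracy $\epsilon$ takes $(\Theta(C^2/\epsilon))^{2^{H-2}}$ trajectories, even with two candidate models.
2. For optimization with an action gap, we give a guarantee that needs neither completeness nor a density-ratio class. We show that its doubly exponential cost is necessary.
3. We show that the rate depends sharply on what the logs record, as summarized below for fixed $C$, $H$ and class size.

| Available information | Minimax error | Reference |
|---|---|---|
| Independent transitions | $\Theta(1)$ | Prop. 5.1, after Foster et al. (2022) |
| **Trajectories** | $\Theta(n^{-1/2^{H-2}})$ | **Theorems 3.2 and 3.3** |
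| Trajectories with action probabilities | $\Theta(n^{-1/(H-1)})$ | Prop. 5.2 |
| An additional realizable density-ratio class | $O(n^{-1/2})$ | Uehara et al. (2020) |

## 2 Preliminaries

We work with an MDP that has a finite state space of arbitrary size and a finite set of actions at each state. A *model* $P$ specifies the law of the reward and next state. The true model is $P^*$. We treat two settings.

- **Horizon $H$.** Here $\gamma=1$, the states are divided into layers $1,\dots,H$, and all values after layer $H$ are zero.
- **Discounted.** Here $\gamma\in(0,1)$ and trajectories are infinite.

The learner has a class $\mathcal P$ of $N$ models. Rewards are nonnegative. The return $\sum_t\gamma^{t-1}r_t$ from any state-action pair is at most $1$, under $P^*$ and under every $P\in\mathcal P$.

The target policy $\pi$ is deterministic. We write $V^P$ for its value function in $P$, and $J(\pi)=E[V^{P^*}(s_1)]$. Occupancies are always taken in $P^*$:
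$$d^\pi(s,a)=\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits_\pi[s_t=s,\ a_t=a].$$

The dataset consists of $n$ independent trajectories of a Markov behavior policy $\pi_b$, which the learner does not know. We write $E_\pi$ and $E_b$ for expectations under $\pi$ and $\pi_b$, and $E_n$ for the average over the dataset.

**Assumption 1 (Coverage).** $d^\pi(s,a)\le C\,d^{\pi_b}(s,a)$ for all $(s,a)$.

**Assumption 2 (Value Realizability).** $V^P=V^{P^*}$ for some $P\in\mathcal P$.

No model in $\mathcal P$ needs to have accurate transitions. Our methods use models only through their value functions, so they apply equally to a class of $N$ value functions with range $[0,1]$.

**Note.** Proofs not given in the text are in the Appendix.

## 3 Minimax Rates for Off-Policy Evaluation (OPE)

### 3.1 Natural Derivation

**OPE Decision Problem.** We select $\widehat P\in\mathcal P$ and run $\pi$ in it from the logged start states. This gives $\widehat J=E_n[V^{\widehat P}(s_1)]$, which should be close to $J(\pi)$.

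**Derivation.** Consider the residual
$$e_t(P)=V^P(s_t)-r_t-\gamma V^P(s_{t+1}).$$
Suppose $a_t=\pi(s_t)$ and $P$ predicts the reward exactly. Then $e_t(P)=\gamma\big(E_{\tilde s\sim P(\cdot|s_t,a_t)}[V^P(\tilde s)]-V^P(s_{t+1})\big)$. This is the integrand of the MML loss at $V=V^P$.

MML multiplies the residual by a density ratio. We have no such ratio, but a trajectory does reveal whether the logged actions have agreed with $\pi$ so far. Define
$$W_t=\prod_{u\le t}\mathbf 1\{a_u=\pi(s_u)\},\qquad b_t=\pi_b(\pi(s_t)\,|\,s_t),\qquad B_t=\prod_{u\le t}b_u,$$
with $W_0=B_0=1$. Comparing path probabilities gives, for every function $h$,
$$E_b[W_t\,h(s_1,\dots,s_{t+1})]=E_\pi[B_t\,h(s_1,\dots,s_{t+1})].\tag{1}$$
The agreeing trajectories are thus trajectories of $\pi$, thinned by unknown factors $b_t$. Coverage does not keep these factors away from zero. It does limit how much one step of thinning can hide.

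**Lemma 3.1 (One Step of Thinning).** *Let $C_t=C$ for horizon $H$, and $C_t=C/((1-\gamma)\gamma^{t-1})$ in the discounted setting. Under Assumption 1, $E_\pi[1/b_t]\le C_t$, and every function $h$ satisfies*
$$E_\pi[B_{t-1}|h(s_t)|]\le\sqrt{C_t\,E_\pi[B_t\,h(s_t)^2]}.\tag{2}$$
*For horizon $H$, moreover, $b_1\ge1/C$.*

*Proof.* Assumption 1 gives $d^\pi(s)/\pi_b(\pi(s)|s)\le Cd^{\pi_b}(s)$ whenever $d^\pi(s)>0$. Summing over layer $t$ proves the first claim for horizon $H$. In the discounted setting, sum over all states and use $d^\pi(s)\ge\gamma^{t-1}\Pr_\pi[s_t=s]$.

For (2), apply Cauchy–Schwarz to the product of $b_t^{-1/2}$ and $b_t^{1/2}B_{t-1}|h|$, and use $B_{t-1}\le1$. The last claim holds because $d^\pi(s)=d^{\pi_b}(s)$ on layer 1. ∎

By (2), a set of mass $m$ keeps mass at least $m^2/C_t$ after one step. Passing an error backward through a layer therefore costs a square root. We choose the weights so that nothing more is lost.

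Fix a depth $T$ and a confidence level $\delta$, and put
$$\lambda=\log(11TN^2/\delta)/n.$$

**Definition 3.1 (Trajectory MML Loss).** For $t\le T$ and $P',P''\in\mathcal P$, let $D=V^{P'}(s_t)-V^{P''}(s_t)$. As $P',P''$ vary, the class $\mathcal W_t$ consists of

- $W_tD^{p-1}/p$ for $p\in\{2,2^t\}$;
- $\sqrt\lambda\,W_1\operatorname{sgn}(D)$, if $t=1$;
- $\mathbf 1\{a_T=\pi(s_T)\}\,D/2$, if $t=T$.

The learned model is
$$\widehat P=\arg\min_{P\in\mathcal P}\ \max_{t\le T}\ \max_{w\in\mathcal W_t}\ E_n\big[w\,e_t(P)-w^2/4\big].$$

**Theorem 3.2 (OPE Upper Bound).** *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$.*

*(a) For horizon $H\ge3$ and $T=H$,*
$$|\widehat J-J(\pi)|\le68\,C^2\,\lambda^{1/2^{H-2}}.$$

*(b) In the discounted setting, let $n\ge3$ and $T=\lceil\log_2\log n\rceil$, and suppose $\lambda\le1/e$. Then*
$$|\widehat J-J(\pi)|\le c_\gamma\,C\,\big(\log(1/\lambda)\big)^{-\log_2(1/\gamma)},$$
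*where $c_\gamma$ depends only on $\gamma$.*

### 3.2 A Matching Lower Bound

The repeated square roots cannot be avoided by any method.

**Theorem 3.3 (OPE Lower Bound).** *Let $C\ge8$. For every $n$ and every estimator, there is an instance with two actions and $N=2$, satisfying Assumptions 1 and 2, on which with probability at least $1/3$ the error is at least*

*(a) $2^{-19}\min\{1,\ C^2n^{-1/2^{H-2}}\}$, for any given horizon $H\ge3$;*

*(b) $2^{-14}\gamma^2(\log_2n)^{-\log_2(1/\gamma)}$, for any given $\gamma\in(0,1)$, if $n\ge4$.*

*In these instances one of the two models has the correct action-value function as well.*

The construction works as follows. The target policy passes through a stream of states whose value the two models dispute. At each layer, most of the stream exits with a reward that favors the true model.

Suppose the stream has mass $m$. The behavior policy also reaches the exit states by a separate, much more likely route. Coverage therefore allows it to play $\pi$'s action there with probability only about $m/C$.

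The few exits that are logged can be cancelled by opposite rewards from the states that remain in the stream. Those states need to form only a fraction of about $m/C$. The mass of the stream thus evolves as $m\mapsto m^2/C$, and the truth is visible only at the last layer.

### 3.3 Interpretation and Verifiability

For $H\ge3$, the quantity $(\log H)^{1/2^{H-2}}$ is bounded by an absolute constant. The two theorems therefore combine as follows.

**Corollary 3.4 (Minimax Rate).** *Fix $N\ge2$ and let $C\ge8$. For horizon $H\ge3$, the smallest error that can be guaranteed with probability $3/4$ is*
$$\Theta\big(\min\{1,\ C^2n^{-1/2^{H-2}}\}\big),$$
*with constants depending only on $N$. For fixed $C$ and $\gamma<1$, it is $\Theta\big((\log n)^{-\log_2(1/\gamma)}\big)$.*

At $H=10$ the optimal rate is $n^{-1/256}$. At $\gamma=0.9$, halving the error asymptotically requires raising the sample size to roughly the 96th power.

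The estimator does not need to know $C$. Given the value functions, it takes $O(nTN^3)$ arithmetic operations.

The lower bound also limits what can be verified. The learner holds two simulators, and one of them has exactly the right action values at every state. Even at constant $C$, with predictions that differ by a constant, $2^{2^{H-2}}$ trajectories do not reveal which one it is. The bound therefore applies to every loss function and every validation procedure.

### 3.4 Comparison to Model-Free OPE

Jia et al. (2024) study the same problem: a deterministic target, coverage of that target, value realizability, and trajectories of one Markov policy. Theorem 3.3 raises their exponential lower bound to a doubly exponential one, and needs only $C=8$.

Their upper bound, which builds on Batch Value-Function Tournament (BVFT; Xie and Jiang, 2021), depends on the concentrability of an aggregated MDP. That coefficient can be infinite under Assumption 1. Theorem 3.2 avoids it by using each trajectory's history. Minimax weight and $Q$-function learning (Uehara et al., 2020) attain the rate $n^{-1/2}$, but need a class that realizes the density ratio.

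## 4 Off-Policy Optimization (OPO)

### 4.1 Natural Derivation

**OPO Decision Problem.** For horizon $H$, we seek a policy whose value is close to that of the optimal policy $\pi^*$.

For an action-value function $f$, let $\pi_f$ be its greedy policy and $V_f(s)=\max_af(s,a)$. We say $f$ *has gap $g$* if $V_f(s)\ge f(s,a)+g$ whenever $a\ne\pi_f(s)$.

**Assumption 3 (OPO Realizability).** The optimal action-value function $Q^*$ has a known gap $g\in(0,1]$ and equals that of some $P\in\mathcal P$. Assumption 1 holds for $\pi=\pi^*$.

Let $\mathcal F$ consist of those optimal action-value functions of models in $\mathcal P$ that have gap $g$.

**Derivation.** The tests of Section 3 can remove every $f$ that underestimates $Q^*$ along $\pi^*$. Consider a surviving $f$ at the first state where it departs from $\pi^*$. It values $\pi^*$'s action at roughly $Q^*$ or more, and its own action at least $g$ higher still. We therefore prefer the candidate that promises less at the first disagreement.

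For $f,f'\in\mathcal F$, let $e_t(f)=f(s_t,a_t)-r_t-V_f(s_{t+1})$. For $t<H$, let $I_t^{f'}$ indicate that $a_1,\dots,a_t$ all agree with $\pi_{f'}$. Let $I_H^{f'}=\mathbf 1\{a_H=\pi_{f'}(s_H)\}$. Define
$$S(f,f')=\sum_{t=1}^H\mathbf 1\big\{a_u=\pi_f(s_u)=\pi_{f'}(s_u)\ \forall u<t,\ \ \pi_f(s_t)\ne\pi_{f'}(s_t)\big\}\,(V_f-V_{f'})(s_t).$$

**Algorithm 1 (Trajectory MML for OPO).** Set $T=H$.

1. Keep $f\in\mathcal F$ if $E_n[w\,e_t(f)-w^2/4]\le\lambda/2$ for all $t\le H$ and $f'\in\mathcal F$, where $w=-I_t^{f'}(f'-f)_+(s_t,a_t)/2$.
2. Among the survivors, choose $\widehat f=\arg\min_f\max_{f'}E_n[S(f,f')]$, with $f'$ also ranging over survivors.
3. Return $\widehat\pi=\pi_{\widehat f}$.

**Theorem 4.1 (OPO).** *(a) Let $H\ge2$. Under Assumption 3, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\widehat\pi)\le C\left(\frac{33H}{g}\,\lambda^{1/2^{H-1}}\right)^{1/(H+1)}.$$

*(b) Let $H\ge4$ and $n\le2^{2^{H-3}}$. For every learner there is an instance satisfying Assumption 3 with $C=16$, $g=2^{-14}$ and $N=2$, on which its suboptimality is at least $2^{-15}$ with probability at least $1/3$.*

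### 4.2 Interpretation

Fix $C\ge16$, $N\ge2$, and a sufficiently small gap and accuracy. By Theorem 4.1, the optimal sample size satisfies $\log_2\log_2n=H+O(\log H)$. The gap cannot be dropped from the assumptions.

**Proposition 4.2 (Ties).** *Let $H=2$ and $N=2$. For every $n$ and every learner, there is an instance in which $Q^*$ is realizable, some optimal policy is covered with $C=4$, and the expected suboptimality is at least $1/13$.*

### 4.3 Comparison to Model-Free OPO

Guarantees under single-policy coverage have relied on Bellman completeness (Xie et al., 2021) or on a density-ratio class (Zhan et al., 2022). The closest result is that of Chen and Jiang (2022), from whom we take the idea of discarding candidates with a small gap. They obtain polynomial sample complexity from Assumption 3 together with a realizable density ratio.

Theorem 4.1 shows that trajectories make the second class dispensable, and it quantifies the price. Proposition 4.2 is in the spirit of the gap-dependent lower bound of Liu, Snyder and Wei (2026).

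## 5 Scenarios & Considerations

We now vary what the logs contain and how well they cover the MDP. The horizon is finite throughout.

### 5.1 Independent Transitions

Suppose each layer supplies $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^{\pi_b}$. This is the layered version of the data model used for MML.

**Proposition 5.1.** *With such data, $H=3$, $C=4$ and $N=2$, every estimator has error at least $1/120$ with probability at least $1/3$ on some instance satisfying Assumptions 1 and 2. This holds for every $n$.*

At a fixed horizon, trajectories therefore separate uniform consistency from its failure. This is compatible with the reduction of Jia et al. (2024) from transitions to trajectories, which modifies the MDP.

### 5.2 Logged Action Probabilities

**Proposition 5.2.** *Suppose the trajectories also record $\pi_b(a_t|s_t)$. For fixed $H\ge3$, $C\ge4$ and $N\ge2$, the minimax error under Assumptions 1 and 2 is $\Theta(n^{-1/(H-1)})$.*

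One of the two exponentials is thus exactly the cost of not knowing the behavior policy.

### 5.3 Coverage of All Policies

**Proposition 5.3.** *Suppose Assumption 2 holds and Assumption 1 holds for every Markov policy, including stochastic ones. Then, with probability at least $1-\delta$, the estimator of Theorem 3.2(a) has error at most $3(8C)^{H/2}\sqrt\lambda$.*

The estimator thus adapts to stronger coverage without modification.

## 6 Other Related Work

**Pairwise Tests.** Building discriminators from pairs of candidates goes back to BVFT. The idea underlies later selection procedures for OPE (Liu et al., 2025; van der Laan et al., 2026). Cutting a trajectory at its first non-target action is due to Watkins (1989). The quadratic penalty in our loss is standard in minimax estimation (Dikkala et al., 2020).

**Lower Bounds.** We borrow two devices from Foster et al. (2022): hiding state types in a random partition, and masking informative transitions with states the target never visits. Jia et al. (2024) let the discrepancy between true and aggregated dynamics grow geometrically across layers. The new feature of our construction is that the mass of the disputed stream sets the next action probability, so that the mass is squared at each layer.

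**Other Routes to Efficiency.** Trajectories give polynomial guarantees when the action values of all policies are linear (Tkachuk et al., 2024). Van der Laan and Kallus (2026) estimate density ratios without a completeness assumption.

## 7 Discussion and Future Work

We have found the minimax rate for evaluating a policy from logged trajectories under value realizability and coverage. These assumptions remove all dependence on the number of states, but they leave a doubly exponential dependence on the horizon. Structure such as the density-ratio class in MML is therefore essential for efficient decision-aware model learning in the worst case.

Several points remain open. Our lower bounds use two models, so they do not show that the dependence on $\log N$ is tight. In the discounted setting we match the dependence on $n$, but not the leading factor in $C$ and $\gamma$. For OPO we do not determine the exact exponent of $n$. Finally, our hard instances have a number of states polynomial in $n$, and the transition to the tabular regime remains to be described.

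## Appendix A: OPE

### A.1 Upper Bound

Write $\Delta_t=V^{\widehat P}(s_t)-V^{P^*}(s_t)$, so that $|\Delta_t|\le1$.

**Lemma A.1.** *With probability at least $1-\delta$, the following hold. If $I=W_t$ and $p\in\{2,2^t\}$ for some $t\le T$, or if $t=T$, $I=\mathbf 1\{a_T=\pi(s_T)\}$ and $p=2$, then*
$$E_b[I\Delta_t^p]\le8\gamma^pE_b[I\Delta_{t+1}^p]+6p^2\lambda.\tag{3}$$
*If $\lambda\le1$, then*
$$E_b[W_1|\Delta_1|]\le4E_b[W_1|\Delta_2|]+7\sqrt\lambda.\tag{4}$$
*Finally, $|\widehat J-J(\pi)|\le E_\pi|\Delta_1|+\sqrt\lambda$.*

*Proof.* **Concentration.** Each $w\in\mathcal W_t$ is determined by the history up to $(s_t,a_t)$ and vanishes unless $a_t=\pi(s_t)$. Given such a history, $e_t(P^*)$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives $E_b\exp(2w\,e_t(P^*)-w^2/2)\le1$. By Markov's inequality, except with probability $e^{-n\lambda}$,
$$E_n[w\,e_t(P^*)-w^2/4]\le\lambda/2.\tag{5}$$

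For a fixed variable $X\in[0,1]$, convexity gives $Ee^X\le e^{2EX}$ and $Ee^{-X}\le e^{-EX/2}$. Hence each of the bounds
$$E_nX\le2E_bX+\lambda,\qquad E_bX\le2E_nX+2\lambda\tag{6}$$
fails with probability at most $e^{-n\lambda}$.

We take a union bound over three groups of events:

- inequality (5), for all of the at most $3TN^2$ weights;
- one side of (6), for each variable in (3) and (4) and each possible $\widehat P$, giving at most $6TN$ events;
- Hoeffding's bound $|E_nV^P(s_1)-EV^P(s_1)|\le\sqrt\lambda$ for each $P$, giving $2N$ one-sided events.

The total failure probability is at most $11TN^2e^{-n\lambda}=\delta$. The third group proves the last claim of the lemma.

**Basic inequality.** By Assumption 2 and (5), the minimax value in Definition 3.1 is at most $\lambda/2$. Each $\mathcal W_t$ is closed under negation, and $e_t(\widehat P)-e_t(P^*)=\Delta_t-\gamma\Delta_{t+1}$. Adding (5) for $-w$ to the bound on the loss of $\widehat P$ gives
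$$E_n[w(\Delta_t-\gamma\Delta_{t+1})]\le E_n[w^2]/2+\lambda\qquad\text{for all }w\in\mathcal W_t.\tag{7}$$

Take $w=I\Delta_t^{p-1}/p$, which lies in $\mathcal W_t$ by Assumption 2. Since $p$ is even, Young's inequality gives
$$w(\Delta_t-\gamma\Delta_{t+1})\ge I(\Delta_t^p-\gamma^p\Delta_{t+1}^p)/p^2.$$
Also $w^2\le I\Delta_t^p/p^2$. So (7) yields
$$E_n[I\Delta_t^p]\le2\gamma^pE_n[I\Delta_{t+1}^p]+2p^2\lambda.$$
Applying (6) to both sides gives (3), because $4p^2+6\le6p^2$.

Taking $w=\sqrt\lambda\,W_1\operatorname{sgn}(\Delta_1)$ in (7) gives $E_n[W_1|\Delta_1|]\le E_n[W_1|\Delta_2|]+\frac32\sqrt\lambda$. Applying (6) gives (4). ∎

*Proof of Theorem 3.2(a).* We may assume $\lambda\le1$. Let $A_t=E_\pi[B_{t-1}\Delta_t^2]$. Since $\Delta_{H+1}=0$, coverage and (3) with $I=\mathbf 1\{a_H=\pi(s_H)\}$ give
$$A_H\le E_\pi[\Delta_H^2]\le24C\lambda.\tag{8}$$

Suppose $t<H$ and $A_{t+1}\le24C\lambda^{2^{t+1-H}}$. Combining (2), (1), and (3) with $p=2$,
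$$A_t\le E_\pi[B_{t-1}|\Delta_t|]\le\sqrt{C(8A_{t+1}+24\lambda)}\le15C\lambda^{2^{t-H}}.\tag{9}$$
By backward induction, (9) holds for all $t<H$.

At $t=2$ it gives $E_b[W_1|\Delta_2|]\le15C\lambda^{2^{2-H}}$. Since $b_1\ge1/C$, inequality (4) implies
$$E_\pi|\Delta_1|\le C\big(60C\lambda^{2^{2-H}}+7\sqrt\lambda\big).$$
The theorem follows from the last claim of Lemma A.1 and $2^{2-H}\le1/2$. ∎

*Proof of Theorem 3.2(b).* We double the moment at each step, so that the square root in (2) does not erode the discount factor. Let
$$x_t=\big(E_\pi[B_t\Delta_t^{2^t}]\big)^{2^{-t}}\le1.$$
With $p=2^t$, inequality (2) gives $E_\pi[B_t\Delta_{t+1}^p]\le\sqrt{C_{t+1}}\,x_{t+1}^p$. Insert this in (3), take $p$-th roots, and use $(6p^2)^{1/p}\le5$. For $t\le T$ we obtain
$$x_t\le\gamma\big(8\sqrt{C_{t+1}}\big)^{2^{-t}}x_{t+1}+5\lambda^{2^{-t}}.$$
The factors $(8\sqrt{C_{t+1}})^{2^{-t}}$ are at least one. Since $\sum_t2^{-t}=1$ and $\sum_tt2^{-t}=2$, their product over all $t\ge1$ is $8\sqrt{C_1}/\gamma$.

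Let $L=\log(1/\lambda)$ and $k=\lfloor\log_2L\rfloor$. Then $1\le L\le\log n$, so $0\le k\le T$. For $t\le k$ we have $\lambda^{2^{-t}}\le\exp(-2^{k-t})$. By (2), $E_\pi|\Delta_1|\le\sqrt{C_1}\,x_1$. Unrolling $k$ steps gives
$$E_\pi|\Delta_1|\le\frac{8C}{\gamma(1-\gamma)}\,\gamma^k\Big(1+5\sum_{j\ge0}\gamma^{-j-1}e^{-2^j}\Big).$$
The series converges, and $\gamma^k\le\gamma^{-1}L^{-\log_2(1/\gamma)}$. The remaining term $\sqrt\lambda=e^{-L/2}$ is also at most a $\gamma$-dependent multiple of $L^{-\log_2(1/\gamma)}$. ∎

### A.2 Hidden Types

Our hard instances contain at most $H$ blocks of states. Each block is partitioned into *types* of prescribed sizes, each at least $M$. Dynamics and behavior probabilities depend only on the type. Whenever a type is entered, the state is uniform within that type.

The *visible data* are obtained from the dataset by replacing each state of a block with the name of the block.

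**Lemma A.2.** *Consider two such constructions with the same blocks, each averaged over uniformly random partitions. Suppose the dataset contains at most $2n\le M$ draws from each block. Then the total variation distance between their data laws exceeds the distance between their visible data laws by at most $4Hn^2/M$.*

*Proof.* Generate all types, actions and rewards first, and then draw the states within their types. Drawing without replacement changes each data law by at most $2n^2/M$ per block.

Without replacement, and after averaging over the partition, the states drawn from a block form a uniformly random sequence of distinct states. This holds whatever their types. The full data are then generated from the visible data by the same kernel in both constructions. ∎

We take $M\ge40Hn^2$, so that the additional distance is at most $1/10$.

We also use the standard two-point argument. Suppose the two averaged data laws are within distance $1/3$ and their target values differ by $2\epsilon$. Then any estimator errs by at least $\epsilon$ with probability at least $1/3$ under one of them. It therefore does so for some fixed partition.

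### A.3 Lower Bound

*Proof of Theorem 3.3.* Fix $H\ge3$, $\gamma\in(0,1]$, $C\ge8$ and $0<y\le\min\{1,2^{13}/C^2\}$. We construct instances indexed by a sign $\theta\in\{-1,+1\}$ and a hidden partition.

**Parameters.** Set $m_1=C^2y/2^{14}\le1/2$ and
$$\kappa_1=\frac4C,\qquad\kappa_t=\frac{y^{2^{t-2}}}{16}\quad(2\le t<H),\qquad\kappa_H=0.$$
Let $m_{t+1}=m_t\kappa_t$. By induction,
$$m_t=C\,16^{-(t+1)}y^{2^{t-2}}\qquad(2\le t\le H).\tag{10}$$

Put $\rho_t=4^{-t}$, $v_H=1$ and $v_t=(1-\rho_t)v_{t+1}-\rho_t$. Then $1+v_t=2\prod_{u=t}^{H-1}(1-\rho_u)\ge4/3$, so $v_t\in[1/3,1]$. Finally, set
$$q_t=\frac{\kappa_t\rho_t}{(1-\kappa_t)v_t}\quad(t<H),\qquad q_H=\frac{4^Hm_H}{2C}=\frac{y^{2^{H-2}}}{32\cdot4^H}.$$
Since $\kappa_t\le1/2$, we have $\kappa_t\rho_t\le q_t\le3/4$ for $t<H$.

**States.** Layer $t$ contains a block $U_t$, a side state $R_t$ and a dead end $Z_t$. The block has three types of size $M$, called *carry*, *exit* and *decoy*.

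These states have two actions, `go` and `quit`, and $\pi$ always plays `go`. There is also an absorbing state $\bot$ with one action and no reward, copied once per layer when the horizon is finite.

The initial state is $R_1$ with probability $1-m_1$. Otherwise it lies in $U_1$, where it is a carry state with probability $\kappa_1$ and an exit state otherwise.

**Dynamics.** To *pay* $\sigma\in\{-1,+1\}$ at layer $t$ means to give reward $\gamma^{H-t}(3+\sigma)/8$ and move to $\bot$. Rewards not mentioned are zero.

- At an exit state of $U_t$, at $Z_t$, and at every state of $U_H$, `go` pays a random sign with mean $\theta v_t$.
- At a carry state with $t<H$, `go` pays $-\theta$ with probability $\rho_t$. Otherwise it enters $U_{t+1}$, at a carry state with probability $\kappa_{t+1}$ and at an exit state otherwise.
- At a decoy state with $t<H$, `go` pays $-\theta$ with probability $\rho_t$. Otherwise it moves to $Z_{t+1}$.
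- In $U_t$ and at $Z_t$, `quit` moves to $\bot$.
- At $R_t$, `go` gives reward $3/4$ and moves to $\bot$.
- At $R_t$ with $t<H$, `quit` moves to $R_{t+1}$ with probability $1/2$. Otherwise it enters $U_{t+1}$, at a decoy state with probability $\kappa_{t+1}$ and at an exit state otherwise. At $R_H$, `quit` moves to $\bot$.

Each trajectory receives at most one nonzero reward, so returns lie in $[0,1]$.

**Behavior policy.** The policy $\pi_b$ is uniform at each $R_t$. It plays `go` with probability $1$ at carry and decoy states, $q_t$ at the exit states of $U_t$, and $0$ at $Z_t$.

**Realizability.** By backward induction and the recursion for $v_t$, `go` has value
$$\gamma^{H-t}(3+\theta v_t)/8$$
at $Z_t$ and at every state of $U_t$, whatever its type. Hence no action value depends on the partition.

Let $\mathcal P$ consist of the two models $\theta=\pm1$ for one fixed partition. This class realizes the action values of every instance. The two possible target values satisfy
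$$J_+-J_-=\gamma^{H-1}m_1v_1/4\ge\gamma^{H-1}m_1/12.\tag{11}$$

**Coverage.** We bound the ratio of state-action probabilities under $\pi$ and $\pi_b$ at each time step. This implies Assumption 1 in both settings. The target visits only $R_1$, $\bot$, carry states and exit states.

- At $R_1$ the ratio is $2$.
- At $\bot$ it is at most $4$, since $\pi_b$ is absorbed by time 2 with probability at least $1/4$.
- At carry states it is $1$. They are reached only from the start or from other carry states, where $\pi_b$ always plays `go`.
- At the exit states of $U_1$ it is $1/q_1\le1/(\kappa_1\rho_1)=C$.

It remains to treat the exit states of $U_t$ for $t\ge2$. The target enters $U_t$ with probability at most $m_t$. The behavior policy enters it from $R_{t-1}$ with probability $(1-m_1)4^{1-t}\ge2\cdot4^{-t}$. Both routes lead to an exit state with probability $1-\kappa_t$.

The ratio is therefore at most $4^tm_t/(2q_t)$. For $t=H$ this equals $C$. For $t<H$ it is at most $16^tm_t/(2\kappa_t)$, which equals $C/2$ by (10).

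**Indistinguishability.** Condition on a visible history ending in $U_t$, with $t<H$. The current state is an exit state with probability $1-\kappa_t$. Otherwise it is a decoy if the trajectory came from $R_{t-1}$, and a carry state if not.

The probabilities of quitting, moving on and paying do not depend on $\theta$. The expected sign paid, counting zero when there is no payment, is
$$\theta\big((1-\kappa_t)q_tv_t-\kappa_t\rho_t\big)=0.$$
So the next visible step has the same law for both signs. The same is true at $R_t$, at $\bot$, and at $Z_t$, where `go` is never logged.

The two visible trajectories can thus be coupled to agree unless `go` is played in $U_H$. This event has probability at most $q_H$. If
$$y^{2^{H-2}}\le1/n,\tag{12}$$
then the visible datasets are within distance $nq_H\le1/2048$. By Lemma A.2 and (11), every estimator errs by at least $\gamma^{H-1}m_1/24$ with probability at least $1/3$ on some instance.

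**Choice of $y$.** For (a), take $\gamma=1$ and $y=\min\{2^{13}/C^2,\ n^{-1/2^{H-2}}\}$. Then (12) holds, and
$$m_1/24\ge2^{-19}\min\{1,\ C^2n^{-1/2^{H-2}}\}.$$

For (b), use the construction with $C=8$, $y=1/2$ and $H=2+\lceil\log_2\log_2n\rceil$. Then (12) holds, $m_1=2^{-9}$, and $\gamma^{H-1}\ge\gamma^2(\log_2n)^{-\log_2(1/\gamma)}$. ∎

## Appendix B: OPO

*Proof of Theorem 4.1(a).* We may assume $\lambda\le1$. Define $W_t$, $b_t$ and $B_t$ with $\pi=\pi^*$. For $f\in\mathcal F$, let
$$\Delta_t^f=(Q^*-f)_+(s_t,\pi^*(s_t)),\qquad\Delta^f_{H+1}=0.$$

**Concentration.** After every action, $e_t(Q^*)$ has conditional mean zero and lies in an interval of length one. So (5) applies to it. We take a union bound over the following events:

- inequality (5) for the weights in Step 1 with $f=Q^*$;
- inequality (5) for the negatives of the weights with $f'=Q^*$;
- the required sides of (6) for $I_t^{Q^*}(\Delta_t^f)^2$ and $I_t^{Q^*}(\Delta_{t+1}^f)^2$;
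- Hoeffding's bound $E_nS(f,Q^*)\ge E_bS(f,Q^*)-\sqrt{2\lambda}$ for each $f$.

For the last item, note that at most one term of $S$ is nonzero, so $|S|\le1$. There are at most $5HN$ events, and all hold with probability at least $1-\delta$. In particular, $Q^*$ survives Step 1.

**Survivors rarely underestimate.** Let $f$ survive, and put $I=I_t^{Q^*}$ and $w=-I\Delta_t^f/2$. Since $(V_{Q^*}-V_f)(s_{t+1})\le\Delta_{t+1}^f$,
$$w\big(e_t(f)-e_t(Q^*)\big)\ge\tfrac12I\Delta_t^f(\Delta_t^f-\Delta_{t+1}^f)\ge\tfrac14I\big((\Delta_t^f)^2-(\Delta_{t+1}^f)^2\big).$$
As in (7), the empirical mean of the left side is at most $E_n[w^2]/2+\lambda$. The derivation of (3) with $p=2$ therefore applies to $\Delta^f$, and so do (8) and (9). Using Cauchy–Schwarz on (8) for $t=H$, we obtain
$$E_b[W_{t-1}\Delta_t^f]\le\eta:=15C\lambda^{1/2^{H-1}}\qquad(1\le t\le H).$$

**Disagreement in the data is rare.** Let $\mu_f$ be the probability under $\pi_b$ that some indicator in $S(f,Q^*)$ equals one. If the $t$-th indicator does, then $W_{t-1}=1$, and the gap of $f$ gives
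$$V_f(s_t)\ge f(s_t,\pi^*(s_t))+g\ge V_{Q^*}(s_t)-\Delta_t^f+g.$$
Every survivor therefore satisfies
$$E_nS(f,Q^*)\ge g\mu_f-H\eta-\sqrt{2\lambda}.$$
Since $S$ is antisymmetric, the objective of $Q^*$ in Step 2 is at most $H\eta+\sqrt{2\lambda}$. The objective of $\widehat f$ is no larger, so
$$g\mu_{\widehat f}\le2H\eta+2\sqrt{2\lambda}\le33CH\lambda^{1/2^{H-1}}.$$

**Disagreement under $\pi^*$ is rare.** Let $\mathcal E$ be the event that $\widehat\pi(s_t)\ne\pi^*(s_t)$ for some $t$. The two policies generate the same trajectory until they first disagree, so $J(\pi^*)-J(\widehat\pi)\le\Pr_{\pi^*}[\mathcal E]$.

By (1) and $B_{t-1}\ge B_H$, we have $\mu_{\widehat f}\ge E_{\pi^*}[B_H\mathbf 1_{\mathcal E}]$. Hölder's inequality with $H+1$ factors and Lemma 3.1 give
$$\Pr\nolimits_{\pi^*}[\mathcal E]=E_{\pi^*}\Big[(B_H\mathbf 1_{\mathcal E})^{\frac1{H+1}}\prod_{t=1}^Hb_t^{-\frac1{H+1}}\Big]\le\big(\mu_{\widehat f}\,C^H\big)^{\frac1{H+1}}.$$
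Substituting the bound on $\mu_{\widehat f}$ completes the proof. ∎

*Proof of Theorem 4.1(b).* Use the construction of Appendix A.3 with horizon $H-1$, $\gamma=1$, $C=8$ and $y=1/2$. Condition (12) holds because $n\le2^{2^{H-3}}$.

In $U_t$ and at $Z_t$, `go` is worth at least $1/4$ and `quit` is worth zero. At $R_t$, they are worth $3/4$ and at most $5/8$. So always playing `go` is optimal, with gap $1/8$.

Prepend a root with two actions, which $\pi_b$ plays uniformly. One action enters the construction. The other gives reward $(J_++J_-)/2$ and moves to $\bot$. The first is optimal when $\theta=+1$, and the second when $\theta=-1$.

By (11), the gap at the root is at least $2^{-9}/24\ge2^{-14}$. The coverage ratios of the optimal policy are at most $16$. The averaged data laws remain within distance $1/3$.

Hence on some instance, with probability at least $1/3$, the learner's policy puts mass at least $1/2$ on the wrong root action. Its suboptimality is then at least $2^{-15}$. ∎

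*Proof of Proposition 4.2.* Draw $a^*,z^*\in\{1,2\}$ independently and uniformly. There are $3M$ equally likely start states, of which a random set of $M$ is *blind*. The behavior policy plays $a^*$ with probability $1$ at blind states and $1/4$ elsewhere.

Every first action gives reward $1$ and moves to $\bot$, with one exception. At a blind state, the action other than $a^*$ gives no reward and leads to a state $Z$. At $Z$, action $z^*$ gives reward $1$ and the other gives $0$.

On layer 1 we have $Q^*=1$, so $Q^*$ depends only on $z^*$ and two models realize it. Always playing $a^*$ on layer 1 is optimal and is covered with $C=4$.

The visible data consist of uniform actions and unit rewards, whatever $(a^*,z^*)$ is. Let $M\to\infty$. By Lemma A.2, the data become independent of $(a^*,z^*)$. Given the data and $(a^*,z^*)$, each unseen state is blind with probability $1/3-o(1)$. The expected suboptimality is therefore at least $\frac13\cdot\frac12\cdot\frac12-o(1)$. ∎

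## Appendix C: Scenarios & Considerations

Both lower bounds below use a simpler variant of Appendix A.3 with $\gamma=1$. The blocks $U_1,\dots,U_{H-1}$ have two types, *real* and *decoy*.

- For $t<H-1$, `go` moves to the same type in $U_{t+1}$.
- At a real state of $U_{H-1}$, `go` pays a sign with mean $\theta/3$.
- At a decoy state of $U_{H-1}$, `go` pays $-\theta$ with probability $1/3$. Otherwise it moves to $Z_H$, where `go` pays $\theta$.

The initial state is a real state of $U_1$ with probability $m\le1/2$, and $R_1$ otherwise. The action `quit` and the side states behave as before, except that `quit` at $R_{H-1}$ moves to $\bot$. The type entered from a side state is specified in each proof.

The behavior policy is uniform at side states. It plays `go` with probability $1$ in $U_1$, $\eta$ in the later blocks, and $0$ at $Z_H$.

All block states have value $(3+\theta/3)/8$. So two models realize the action values, and $J_+-J_-=m/12$. The coverage ratios at $R_1$ and $\bot$ are at most $4$. If a state of $U_{H-1}$ is equally likely to be real or a decoy, the law of its next visible step does not depend on $\theta$.

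*Proof of Proposition 5.1.* Take $H=3$, $\eta=1$ and $m=1/5$, and let $R_1$ lead only to decoys in $U_2$. Real states have coverage ratio $1$.

Under $\pi_b$, the real and decoy states of $U_2$ both have mass $1/5$. Hence the visible transitions of every layer have the same law for both signs. Lemma A.2 and the two-point argument give error at least $m/24=1/120$. ∎

*Proof of Proposition 5.2.* **Lower bound.** Let the side states lead to the two types with equal probability. Take $\eta=n^{-1/(H-1)}$ and $m=4^{-H}\eta$.

For $t\ge2$, the behavior policy plays `go` at a real state of $U_t$ with probability at least $4^{-t}\eta\ge m$. So coverage holds with $C=4$. Action probabilities are constant on each block, so recording them reveals nothing.

A trajectory that enters from a side state is equally likely to be real or a decoy, given its visible history up to $U_{H-1}$. The two visible laws therefore differ only on trajectories that start in $U_1$ and play `go` throughout. These have probability $m\eta^{H-2}=4^{-H}/n$. The two-point argument gives error at least $4^{-H}n^{-1/(H-1)}/24$.

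**Upper bound.** We use truncated importance sampling (Ionides, 2008) for the first $H-1$ steps. Compute $\widehat P$ from half of the data, so that (8) holds with the corresponding $\lambda$. Let
$$Y=\sum_{t<H}r_t+V^{\widehat P}(s_H)\in[0,2],\qquad G=\Big(\prod_{t=2}^{H-1}b_t\Big)^{-1/(H-2)}.$$
By the arithmetic-geometric mean inequality and Lemma 3.1, $E_\pi G\le C$. On the other half of the data, average
$$X=W_{H-1}\,Y\,\mathbf 1\{G\le1/\eta\}/B_{H-1},$$
where $X=0$ if $W_{H-1}=0$.

By Markov's inequality and (8), the bias is at most $2C\eta+\sqrt{24C\lambda}$. Since $b_1\ge1/C$,
$$E_bX^2\le4C\,E_\pi\big[G^{H-2}\mathbf 1\{G\le1/\eta\}\big]\le4C^2\eta^{3-H}.$$
Take $\eta=n^{-1/(H-1)}$ and $\delta=1/8$. Chebyshev's inequality gives error $O(Cn^{-1/(H-1)}+\sqrt{C\lambda})$ with probability at least $3/4$. ∎

*Proof of Proposition 5.3.* Apply coverage to the policy that follows $\pi_b$ before layer $t$ and $\pi$ from layer $t$ onward. This shows that $\pi_b(\pi(s)|s)\ge1/C$ wherever $d^{\pi_b}(s)>0$. Hence $b_t\ge1/C$ almost surely under $\pi$.

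With $A_t$ as in Appendix A.1, inequalities (1) and (3) now give $A_t\le C(8A_{t+1}+24\lambda)$, and $A_{H+1}=0$. Therefore $A_1\le4(8C)^H\lambda$. By Lemma A.1, the error is at most $\sqrt{A_1}+\sqrt\lambda\le3(8C)^{H/2}\sqrt\lambda$. ∎
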